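# Inclusion-Minimal Revision of Defeasible Logic Preferences: Representation and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the facts and rules of a defeasible theory are fixed, its conclusions can still be revised by changing the superiority relation. Governatori, Olivieri, Scannapieco and Cristani showed that such revisions violate several AGM postulates, and asked whether other postulates could replace them.

We study changes that are minimal under inclusion. A rule set, which may use auxiliary atoms, realises an operator on belief sets if these changes produce exactly the prescribed outcomes from every superiority relation.

We first prove a representation theorem, allowing some preferences to be protected. A finite operator satisfying an analogue of the first Darwiche–Pearl postulate is realisable if and only if it satisfies four elementary postulates and its graph of immediate changes has a finite discrete fundamental group.

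We then prove that realisability is undecidable, even with no protected preferences and with contraction of a single literal as the only operation. Hence no effective list of postulates, finite or infinite, characterises the realisable operators.

## 1 Introduction

A party to a legal dispute can seldom alter the norms or the evidence, but can argue about which norm should prevail. Governatori, Olivieri, Scannapieco and Cristani [12] made this observation the basis of a theory of belief change for Defeasible Logic, in which contraction, expansion and revision act on the superiority relation alone. They found that only some of the AGM postulates [2] survive. They closed by asking for criteria of minimal change and for an alternative set of postulates. They doubted that such postulates exist for non-monotonic reasoning at large, but suggested that they might exist for a particular logic and a particular kind of operation.

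In belief revision, a set of postulates is justified by a representation theorem: an operator satisfies the postulates exactly when the intended construction produces it. We therefore ask which operators are produced by changing preferences. We consider changes that are minimal under inclusion, and we allow the rules to use auxiliary atoms. As in the AGM framework, an operator is a function of the belief set, so we require the rules to reproduce it from every superiority relation.

The answer depends on a topological invariant. An operator determines a graph, which joins two belief sets when one can immediately replace the other. Filling the triangles and quadrilaterals of this graph gives a space, and hence a fundamental group. We prove the following results for finite operators.

1. Every realisable operator satisfies four elementary postulates and has a finite group. The converse holds for operators satisfying an analogue of the first Darwiche–Pearl postulate, provided that some preferences may be protected, as proposed in [12] (Theorem 15).
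2. Protection is unnecessary for the operator that proceeds by arbitrary additions and removals of beliefs, on a family of belief sets closed under nonempty intersections (Theorem 16).
3. With or without protection, it is undecidable whether a table of single-literal contractions is realisable (Theorem 18). Consequently, no effective list of postulates characterises these tables (Corollary 19).

Earlier impossibility results in belief revision [5, 21] exclude characterisations that are finite or of a prescribed form. The third result excludes every effective one, for a single logic and a single operation.

Section 2 illustrates the problem, and Section 3 introduces the formalism. Section 4 establishes the obstruction and constructs the theories. Section 5 derives the results on postulates. Sections 6 and 7 discuss related work and the remaining questions.

## 2 Appeals and Preferences in Legal Reasoning

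Suppose that a legislator specifies which verdicts are possible and how a verdict may change on appeal. An appeal only re-ranks norms, and re-ranks no more than it needs to. Can norms be drafted that behave as specified?

**Example 1.** Five landowners have plots arranged in a ring around a polluted lake. Every verdict holds liable either one owner or two neighbours. When a liable owner is cleared on appeal, the new verdict holds exactly one of her two neighbours liable, and both outcomes are always possible.

By Theorem 17 below, no set of rules behaves in this way, however many auxiliary notions it uses. If the plots lie along a river, so that the two outer owners have one neighbour each, suitable rules exist.

The reason is that any circular sequence of changes to a superiority relation can be shrunk, by local steps, to no change at all. The relation therefore determines how many times liability has travelled round the lake. Successive appeals can make this number arbitrarily large, yet there are only finitely many relations. Most of our work goes into showing that, for a large class of specifications, this is the only kind of obstruction.

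## 3 Defeasible Logic and Minimal Change

A *defeasible theory* $(F,R,>)$ consists of a finite consistent set of facts, a finite set of propositional rules, and an acyclic relation on the rules [3, 12]. A literal $q$ is *provable* if $+\partial q$ is derivable. Its complement is written $\sim q$.

Our necessary conditions use only the fact that the theory determines the provable literals. The theories we construct have no facts, only defeasible rules, and no cyclic dependencies between atoms. For them the proof conditions reduce to the following recursion. A rule is *applicable* if all its antecedents are provable. A literal $q$ is provable iff some rule for $q$ is applicable and every applicable rule for $\sim q$ is inferior to some applicable rule for $q$. Otherwise $-\partial q$ holds.

**Definition 1.** A *frame* is a tuple $(F,R,P,V)$, where $(F,R,P)$ is a defeasible theory and $V$ is a finite set of *observed* literals. The pairs in $P$ are *protected*, and the frame is *free* if $P=\emptyset$. A *state* is an acyclic relation $S$ with $P\subseteq S\subseteq R\times R$. Its *belief set* is
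$$B(S)=\{q\in V : (F,R,S)\vdash+\partial q\}.$$

Free frames are the setting of [12], whose conclusions propose protected pairs as an extension.

**Definition 2.** The *interval* $[S,S']$ is the set of states $U$ with $S\cap S'\subseteq U\subseteq S\cup S'$, that is, with $S\triangle U\subseteq S\triangle S'$. Let $X$ be a set of belief sets, called the *goal*. A state $S'$ is a *minimal change* of $S$ for $X$ if it is the only state of $[S,S']$ whose belief set lies in $X$. We write $S*X$ for the set of belief sets of these minimal changes.

This is the criterion of Winslett [23], applied to preferences. It selects exactly the changes that are cheapest under some assignment of positive costs to pairs. Contraction by $p$ has the goal $\{K:p\notin K\}$, while expansion and revision by $p$ have the goal $\{K:p\in K\}$.

**Definition 3.** Let $\Omega$ be a family of at least two consistent subsets of a finite set $V$ of literals.

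1. An *operator* on $\Omega$ assigns a set $K\circ X\subseteq\Omega$ to each $K\in\Omega$ and each nonempty $X\subseteq\Omega$. A frame observing $V$ *realises* it if $B$ has range $\Omega$ and $S*X=B(S)\circ X$ for all $S$ and $X$.
2. A *contraction table* on $\Omega$ assigns a set $K\ominus p\subseteq\Omega$ to each $K\in\Omega$ and $p\in V$. A frame observing $V$ *realises* it if $B$ has range $\Omega$ and $S*\{K:p\notin K\}=B(S)\ominus p$ for all $S$ and $p$.

Graphs are simple and undirected. A *walk* is a sequence of vertices in which consecutive terms are adjacent or equal; a repetition is called a *pause*. A *graph map* sends walks to walks. The states of a frame form a graph, in which two states are adjacent if they differ in one pair.

**Proposition 4.** *Any states $S,S'$ are joined by a walk of length $|S\triangle S'|$ inside $[S,S']$. In particular, if $K\in S*X$, some walk from $S$ ends in a state with belief set $K$, and no earlier state on it has its belief set in $X$.*

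*Proof.* Remove the pairs of $S\setminus S'$ one at a time, and then add those of $S'\setminus S$. Each intermediate relation contains $P$ and is contained in $S$ or in $S'$, so it is a state. For the second claim, take $S'$ to be a minimal change. ∎

The following group is the discrete fundamental group of [4].

**Definition 5.** For a connected graph $G$, let $\Pi(G)$ be the fundamental group of the complex obtained by attaching a disc along every 3-cycle and every 4-cycle. Two walks are *homotopic* if they are homotopic in this complex with their endpoints fixed. We call $G$ *triangular* if every 4-cycle is already null-homotopic when only the 3-cycles are filled.

Let $\tilde G$ be the graph underlying the universal cover of this complex. For finite $G$, it is finite iff $\Pi(G)$ is finite. The group $\Pi(\tilde G)$ is trivial. If $G$ is triangular, so is $\tilde G$, since null-homotopies lift.

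**Definition 6.** Let $G$ be a connected graph on $\Omega$. The *walk operator* $\circ_G$ is defined as follows: $K\circ_G X$ is the set of $K'\in X$ such that some walk from $K$ to $K'$ meets $X$ only in its last term.

The *comparability graph* $G_\Omega$ joins two members of $\Omega$ when one strictly contains the other. When it is connected, we call its walk operator the *Levi operator* of $\Omega$, after Levi's proposal that changes be composed of additions and removals of beliefs [16]. The *order complex* of $\Omega$ is the simplicial complex of its chains.

**Proposition 7.** *Suppose that $G_\Omega$ is connected and that $\Omega$ contains every nonempty intersection of two of its members. Then $G_\Omega$ is triangular, and $\Pi(G_\Omega)$ is the fundamental group of the order complex of $\Omega$.*

*Proof.* A 4-cycle with a chord is filled by two triangles. A chordless one consists of distinct sets $K_1,K_2$, each contained in both of the other sets $K_3,K_4$. Then $K_3\cap K_4$ is nonempty, belongs to $\Omega$, and is comparable with all four. So the cycle is again filled by triangles. Finally, filling the triangles of $G_\Omega$ gives the 2-skeleton of the order complex. ∎

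## 4 Realising operators by changing preferences

We begin with the necessary condition. We then realise walk operators in three steps: we replace the graph by a grid, make every path in the grid traceable by a single change, and express the resulting mechanism by rules.

### 4.1 The obstruction

**Lemma 8.** *Let $h$ be a graph map from the states of a frame to a finite connected graph $G$. Suppose that for every state $S$ and every neighbour $v$ of $h(S)$, some walk of states from $S$ has an image homotopic to the edge from $h(S)$ to $v$. Then $\Pi(G)$ is finite.*

*Proof.* The graph of states is connected by Proposition 4. We show that its group is trivial. Take a nonconstant closed walk at $P$ without pauses, and let $S$ be a largest state on it. The terms next to $S$ are $S\setminus\{a\}$ and $S\setminus\{b\}$ for some unprotected pairs $a,b$. If $a=b$, cancel the backtrack. Otherwise replace $S$ by the state $S\setminus\{a,b\}$, which is a move across a 4-cycle. Either move decreases the sum of $|U\setminus P|$ over the terms $U$ of the walk. So the walk is null-homotopic.

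A graph map sends 3-cycles and 4-cycles to null-homotopic closed walks. Hence $h$ lifts to a graph map $\tilde h$ into $\tilde G$. By hypothesis, the image of $\tilde h$ contains all neighbours of each of its vertices, so it is the whole of $\tilde G$. There are finitely many states, so $\tilde G$ is finite. ∎

### 4.2 First step: from graphs to grids

The *grid* $\Gamma_N=\{0,\dots,N\}^3$, with $N\ge1$, joins points that differ by one in a single coordinate. Two points are *close* if they differ by at most one in every coordinate.

A graph map $g:\Gamma_N\to G$ is *strong* if close points have equal or adjacent images. It *lifts walks* if, for every point $x$, every walk from $g(x)$ is, up to pauses, the image of a walk from $x$.

The next lemma is a discrete counterpart of a theorem of Walsh [22]. We prove it by folding, in the manner of Stallings [20].

**Lemma 9.** *If $G$ is a finite connected graph and $\Pi(G)$ is finite, then some graph map $g:\Gamma_N\to G$ lifts walks. If $G$ is triangular, $g$ can be chosen strong.*

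*Proof.* Walks lift along the covering $\tilde G\to G$, so we may replace $G$ by $\tilde G$ and assume that $\Pi(G)$ is trivial. We may also assume that $G$ has an edge. Call $g(x)$ the *colour* of $x$. A *region* is a connected component of a colour class, and two distinct regions *touch* if they contain adjacent points.

*An initial map.* Fix a spanning tree of $G$ with root $o$, and let $\tau_u$ be the tree path from $o$ to $u$. For each ordered pair of adjacent vertices $u,v$, let $\gamma_{uv}$ be the closed walk that follows $\tau_u$, crosses to $v$, and follows $\tau_v$ backwards.

This walk can be reduced to a constant one by moves of three kinds:

- inserting or deleting a pause;
- exchanging $a\,c$ and $a\,b\,c$, where $a,b,c$ are pairwise equal or adjacent;
- exchanging $a\,b\,c$ and $a\,b'\,c$ across a 4-cycle.

The third kind is unnecessary if $G$ is triangular. Pad all the walks involved with pauses, to a sufficiently large common length. Shifts of pauses and moves of the second kind are then performed by replacements $a\,a\,c\leftrightarrow a\,b\,c$, with $a,b,c$ pairwise equal or adjacent. Moves of the third kind are performed by $a\,b\,c\,c\leftrightarrow a\,a\,b'\,c$.

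Writing the successive walks as rows gives a graph map on a rectangle, which is strong if the third kind is not used. Its bottom row is $\gamma_{uv}$ with pauses, and its other three sides have colour $o$.

Place these rectangles side by side, pad them above and on the right with colour $o$ to form a square, and extend the map constantly in the third direction. The top and lateral sides of all the rectangles lie in one region $O$. Therefore:

$(\ast)$ For all adjacent $u,v$, there is a sequence of successively touching regions from $O$ to $O$ whose colours spell $\gamma_{uv}$.

*Folding.* Suppose that a region $D$ touches two different regions $C_1,C_2$ of the same colour $c$. Choose a simple path from $C_1$ to $C_2$ whose interior lies in $D$. Replace every grid point by a $3\times3\times3$ block of the same colour. Then give colour $c$ to the straight segments joining the centres of consecutive blocks of the path.

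Only centres and face centres of blocks of $D$ on the path change colour. Every point close to a recoloured point lies in a block of the path, so it has colour $c$ or the colour of $D$. The new map is therefore a graph map, and it is strong if the old one was.

The twelve edges of every block keep their colour. Every remaining point of a block of $D$ is connected to these edges within the remainder of that block. Hence what is left of $D$ is connected, and regions that touched still touch. The only change to the regions is that $C_1$ and $C_2$ merge. Their number drops by one, and $(\ast)$ persists. Repeat until no region touches two regions of the same colour.

*Conclusion.* A sequence of touching regions is now determined by its first term and its colours. Let $D_u$ be the last term of the sequence from $O$ that spells $\tau_u$. Reading the sequence in $(\ast)$ from both ends shows that $D_u$ touches $D_v$ whenever $u$ and $v$ are adjacent.

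Any region touching $D_u$ has a colour $v$ adjacent to $u$, and so equals $D_v$. Since the grid is connected, the $D_u$ are all the regions. Thus every colour class is connected and the classes of adjacent colours touch. It follows that $g$ lifts walks. ∎

To avoid protected pairs, we need our maps to respect an order. For integers, put $a\sqsubseteq b$ if $a=b$, or if $a$ is odd and $|a-b|=1$. This is the order of the digital line [14]. Extend it coordinatewise to tuples. Adjacent grid points are comparable in this order.

The ordinary numerical operations $\min$ and $\max$ are $\sqsubseteq$-monotone in each argument. Indeed, if $a,a'$ are consecutive, any integer $b$ is either at most both or at least both. So the results for $(a,b)$ and $(a',b)$ are either $a,a'$ or $b,b$.

**Lemma 10.** *If $G_\Omega$ is connected and triangular and $\Pi(G_\Omega)$ is finite, then some graph map from a grid to $G_\Omega$ lifts walks and is monotone from $\sqsubseteq$ to $\subseteq$.*

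*Proof.* Take a strong $g:\Gamma_N\to G_\Omega$ from Lemma 9. For $y\in\Gamma_{2N}$, put
$$\hat g(y)=\bigcap\{g(x):y\sqsubseteq 2x\}.$$
The points $x$ involved are pairwise close. Their colours therefore form a chain, and $\hat g(y)$ is one of them. The map $\hat g$ is monotone, and hence is a graph map.

Given $y$, choose $x$ with $y\sqsubseteq2x$ and $\hat g(y)=g(x)$. Walk from $y$ to $2x$ by changing the odd coordinates one at a time. By monotonicity, $\hat g$ is constant on this walk. From $2x$ we can use the lifts for $g$, scaled by two, because the midpoint of a scaled edge has the colour of one of its ends. ∎

### 4.3 Second step: from walks to single changes

Lifting walks is not enough. Minimality concerns a whole interval, which contains partial executions of a change in every order, and one of them might reach the goal elsewhere. We shall represent a grid point by many components, so that any path can be traced by moving just one of them. This must be possible from every configuration, including those in which all the components are already in use.

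A *spider* $T$ consists of finitely many paths of a common length $2L\ge2$, called *legs*, joined at one end. Its nodes are written $(c,j)$, where $c$ is a leg and $0\le j\le2L$. All the nodes $(c,0)$ are identified with the *centre*, and $(c,2L)$ is the *tip* of $c$. We order $T$ by putting $(c,j)\sqsubseteq(c,j')$ iff $j\sqsubseteq j'$.

For a node $u$, the set $\mathrm{route}(u,c)$ consists of the path from $u$ to the centre together with the whole leg $c$.

**Lemma 11.** *For every $N\ge1$ there are a spider $T$, an integer $k$ and a map $\phi:T^k\to\Gamma_N$ with the following properties.*

1. *The map $\phi$ is $\sqsubseteq$-monotone. Moving one component along an edge moves $\phi$ along at most one edge.*
2. *Let $t\in T^k$, and let $\gamma$ be a simple path in $\Gamma_N$ starting at $\phi(t)$. There are an index $i$ and a leg $c$ such that $\phi$ stays on $\gamma$ while component $i$ ranges over $\mathrm{route}(t_i,c)$ and the others are fixed. When component $i$ is at the tip of $c$, the value of $\phi$ is the end of $\gamma$.*

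*Proof.* Put $k=6\cdot3^{3N+1}$. Fix a finite tournament in which, for any set of at most $k$ vertices, some further vertex beats them all. Such tournaments exist by Erdős [10]. Call its vertices *stamps*. Their use to keep a new top priority available comes from bounded time-stamp systems [13].

*The spider.* There is one leg for each pair $(s,\gamma)$, where $s$ is a stamp and $\gamma$ is a simple path in the grid, possibly of length zero. The leg carries a sequence of pairs $(v,z)$ of grid points. The sequence starts at $(\mathbf 0,\mathbf N)$, where $\mathbf N=(N,N,N)$, and proceeds by unit steps in three phases:

- (i) $v$ increases to the start of $\gamma$;
- (ii) $z$ decreases to $\mathbf 0$, along a path that is the same for all legs;
- (iii) $v$ follows $\gamma$.

Repeat final entries so that all sequences are indexed by $0,\dots,L$. Label node $2j$ of the leg with entry $j$. Label node $2j+1$ with the $\sqsubseteq$-smaller of entries $j$ and $j+1$. This labelling is monotone, and along a leg it runs through the sequence with pauses.

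*The map.* In $t\in T^k$, component $i$ has a label $(v_i,z_i)$ and the stamp of its leg. A component at the centre is given an arbitrary stamp. Say that $i$ *beats* $j$ if its stamp beats that of $j$, or if the stamps are equal and $i<j$. With coordinatewise numerical operations, define
$$\kappa_i=\min\{z_j:j\text{ beats }i\},\qquad \phi(t)=\max_i\,\min(v_i,\kappa_i),$$
where the empty minimum is $\mathbf N$. A component at the centre has $v=\mathbf 0$ and $z=\mathbf N$, so its stamp does not affect $\phi$.

Comparable or adjacent nodes lie on a common leg. In checking (1) we may therefore use the same stamps for both tuples. Each coordinate of $\phi$ is then a fixed min–max expression in that coordinate of the labels, and (1) follows.

*A dispensable component.* Fix $t$. The *level* of a component is the number of steps of phase (ii) it has completed. It lies between $0$ and $3N$ and determines $z$, with higher levels giving smaller $z$.

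Some level contains at least $2n+13$ components, where $n$ is the number of components at higher levels. Otherwise $n+6$ would at most triple on passing down through each level, giving $k+6\le6\cdot3^{3N+1}$. By averaging, some component $a$ of this level beats at least $n+6$ others of the same level.

For each component $j$ that is beaten, choose a component $b(j)$ of highest level among those beating it, taking $a$ whenever possible. Then $\kappa_j=z_{b(j)}$. On the $n+6$ components just found, $b$ takes at most $n+1$ values. So at least five components lie outside the image of $b$.

For each of the three coordinates, exclude one component attaining the maximum in the definition of $\phi(t)$. Also exclude any component of level $3N$ that is beaten by no other of that level; there is at most one. This leaves a component $i$ outside the image of $b$.

Move component $i$ towards the centre. Its $z_i$ can only increase, so no $\kappa_j$ changes. If its level was below $3N$, then $v_i$ can only decrease. If its level was $3N$, then $\kappa_i=\mathbf 0$. In both cases its term does not increase, and the three maxima are still attained by other components. Thus $\phi$ is constant all the way to the centre.

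*Tracing the path.* Choose a stamp $s$ that beats all the current stamps, and move component $i$ out along the leg $c=(s,\gamma)$. It now beats every other component, so its term is $v_i$.

In phase (i), the other terms are unchanged and $v_i\le\phi(t)$. In phase (ii), $v_i=\phi(t)$ and the other terms can only decrease. So the value remains $\phi(t)$ in both phases. In phase (iii), all the other terms are $\mathbf 0$, and the value is $v_i$, which follows $\gamma$. This proves (2). ∎

### 4.4 Third step: from spiders to rules

A *switch* is an atom $a$ with exactly one rule $r_a$ for $a$ and exactly one rule $r_{\neg a}$ for $\neg a$, the latter without antecedents. Its *setting* is $+$ if $r_a>r_{\neg a}$, is $-$ if $r_{\neg a}>r_a$, and is $0$ otherwise.

Its *value* is $+$ if $a$ is provable, $-$ if $\neg a$ is provable, and $0$ otherwise. The switch is *enabled* if $r_a$ is applicable. The value of an enabled switch equals its setting, and the value of any other switch is $-$.

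Order the three symbols as $-<0<+$. For vectors of settings $x,y$, let $\mathrm{box}(x,y)$ be the set of vectors lying coordinatewise between them.

A *positive condition* is a disjunction of statements that certain literals are all provable. It can be expressed by a fresh atom, with one rule for each disjunct and no rule for the complement. No preference can interfere with such a definition.

**Lemma 12.** *For every spider $T$ there are a rule set without cyclic dependencies, whose only conflicts are switches, and a map $\mathrm{pos}$ from vectors of settings to $T$, with the following properties.*

1. *For each $u\in T$ there is an atom $q_u$ that is provable under the settings $x$ iff $u\sqsubseteq\mathrm{pos}(x)$.*
2. *Changing one setting by one step moves $\mathrm{pos}$ along at most one edge.*
3. *For every $x$ and every leg $c$, there is $y$ such that $\mathrm{pos}(y)$ is the tip of $c$ and $\mathrm{pos}$ maps $\mathrm{box}(x,y)$ into $\mathrm{route}(\mathrm{pos}(x),c)$.*

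*Proof.* We use one group of switches to choose a leg, and another to advance along it.

*Selectors.* Identify the legs with distinct elements of $\mathbb F_2^r$, for some $r\ge1$. A *selector* consists of permanently enabled switches $a_\alpha$, one for each $\alpha\in\mathbb F_2^r$. It *shows* the leg $c$ if none of its settings is $0$, an even number are $+$, and the indices of these sum to $c$. This is a positive condition. A one-step change starts or ends at a vector containing $0$, which shows nothing.

We claim that, for all settings $x$ of a selector and every $c$, some $y$ shows $c$ and no vector of $\mathrm{box}(x,y)$ other than $x,y$ shows anything.

Suppose first that $x$ has no zeros, and let $\sigma$ be the sum of the indices set to $+$. If $x$ shows $c$, take $y=x$. Otherwise reverse the setting of $a_{\sigma+c}$, and also that of $a_0$ if $x$ has an even number of pluses. In the latter case $\sigma\neq c$, so these switches are distinct. Any zero-free vector of the box other than $x,y$ has an odd number of pluses.

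If $x$ has zeros, fill them in to obtain $x'$ with an odd number of pluses, and obtain $y$ from $x'$ as above. The zero-free vectors of $\mathrm{box}(x,y)$ are among $x'$ and $y$. This proves the claim.

Take $4L$ selectors, and let $n_c$ be the number that show $c$. At most one leg has $n_c>2L$.

*Stages.* For each leg $c$ and $1\le j\le L$, *stage* $(c,j)$ is a list of $2(L-j+1)$ switches. Let $m_{c,j}$ be the number of them with value $+$. We arrange that exactly the first $e_{c,j}$ are enabled, where
$$e_{c,1}=\max(0,n_c-2L),\qquad e_{c,j+1}=\max(0,m_{c,j}-2).$$
Each enabling condition is positive, so we use the atom expressing it as the antecedent of the corresponding rule $r_a$.

The *score* of a stage is $0$ if all its values are $-$, is $2$ if at least two are $+$, and is $1$ otherwise. After a stage with score below $2$, all later stages of that leg have score $0$. Moreover, only a leg with $n_c>2L$ can have a nonzero score. If some leg $c$ has a nonzero score, let $\mathrm{pos}(x)=(c,j)$, where $j$ is the sum of its scores. Otherwise let $\mathrm{pos}(x)$ be the centre. Each node corresponds to a unique pattern of scores.

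*Property (1).* Having score $0$ and having score $2$ are positive conditions. We have $u\sqsubseteq u'$ iff every stage with score $0$ or $2$ at $u$ has the same score at $u'$. So $u\sqsubseteq\mathrm{pos}(x)$ is a positive condition, and we let $q_u$ express it.

*Property (2).* A one-step change directly alters either at most one $n_c$, by one, or the value of at most one stage switch. Its effects are confined to one leg. By induction along that leg, at most one value changes in each stage, so each score changes by at most one. If the score of $(c,j)$ changes, then $m_{c,j}\le2$ both before and after. All later stages then have score $0$ both before and after. Hence at most one score changes.

*Property (3).* Use the claim to make every selector show $c$. Set all stage switches of $c$ to $+$, and leave the other settings alone. Call the result $y$. Then $e_{c,1}=2L$, all switches of leg $c$ have value $+$, and $\mathrm{pos}(y)$ is its tip.

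Let $c'\ne c$. Throughout $\mathrm{box}(x,y)$, the number $n_{c'}$ is at most its value at $x$, and the settings of the stages of $c'$ are fixed. Disabling a switch can only lower its value. By induction on the stages, no score of $c'$ exceeds its value at $x$. So the position lies on leg $c$, or between $\mathrm{pos}(x)$ and the centre. ∎

The three steps combine as follows.

**Theorem 13.** *Let $G$ be a connected graph on $\Omega$ with $\Pi(G)$ finite. Then some frame realises $\circ_G$. If $G=G_\Omega$ and $G$ is triangular, some free frame realises it.*

*Proof.* Take $g$ from Lemma 9, or from Lemma 10 in the second case. Apply Lemma 11 to its grid, and put $f(t)=g(\phi(t))$. Take $k$ copies of the rule set of Lemma 12, on disjoint sets of fresh atoms, and write $q^i_u$ for the atom $q_u$ of copy $i$. Each state $S$ determines a tuple of positions $t(S)\in T^k$. We add rules to ensure that
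$$B(S)=f(t(S)).\tag{4.1}$$

In the second case, add $q^1_{t_1},\dots,q^k_{t_k}\Rightarrow l$ for every $t\in T^k$ and $l\in f(t)$. Such a rule is applicable iff $t\sqsubseteq t(S)$. Since $f$ is monotone, the heads of the applicable rules form exactly $f(t(S))$. This set is consistent, so none of these rules has an applicable opponent, and (4.1) holds.

In the general case, for each $q=q^i_u$ add a fresh atom $\bar q$ with rules $\Rightarrow\bar q$ and $q\Rightarrow\neg\bar q$. Protect the superiority of the second rule over the first. Acyclicity excludes the reverse pair, so $\bar q$ is provable iff $q$ is not. For every $t$ and $l\in f(t)$, add a rule for $l$ whose antecedents are the $q^i_u$ with $u\sqsubseteq t_i$ and the $\bar q^i_u$ with $u\not\sqsubseteq t_i$. This rule is applicable iff $t=t(S)$, so (4.1) holds again.

Adding or removing a pair changes at most one setting, by one step. By Lemmas 12(2) and 11(1), $B$ is a graph map into $G$. Proposition 4 now gives $S*X\subseteq B(S)\circ_GX$.

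For the converse, let $w$ be any walk in $G$ from $B(S)$ to some $K$. Lift it to the grid from $\phi(t(S))$ and erase loops. We obtain a simple path $\gamma$ whose colours lie on $w$ and whose last colour is $K$. Choose $i$ and $c$ by Lemma 11(2). Give copy $i$ the settings provided by Lemma 12(3), and keep the settings of the other copies.

Let $S'$ consist of the protected pairs and the pairs expressing these settings. They involve disjoint pairs of rules, so $S'$ is acyclic. The settings of every state in $[S,S']$ lie between those of $S$ and $S'$. By the two lemmas, $B(S')=K$ and every belief set occurring in $[S,S']$ lies on $w$. In particular, $B$ has range $\Omega$.

Now suppose that $w$ meets $X$ exactly in its last term $K$. Among the states $U\in[S,S']$ with $B(U)\in X$, choose one with $S\triangle U$ minimal. Since $[S,U]\subseteq[S,S']$, it is a minimal change of $S$ for $X$. Its belief set lies on $w$ and in $X$, so it is $K$. Hence $K\in S*X$. ∎

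## 5 Postulates analysis

### 5.1 Preference revision

For an operator $\circ$ on $\Omega$, write $K\to K'$ if $K'\in K\circ(\Omega\setminus\{K\})$. Thus $K'$ is a possible result of asking only that something change.

The first two postulates are the usual requirements of success and vacuity.

$(\circ1)$ $\emptyset\ne K\circ X\subseteq X$.

$(\circ2)$ If $K\in X$, then $K\circ X=\{K\}$.

The third says that an immediate change can be undone.

$(\circ3)$ If $K\to K'$, then $K'\to K$.

The fourth says that a revision gets no further than immediate changes can take it before the goal is met.

$(\circ4)$ Let $K\in Z\subseteq\Omega$. If $K'\in Z\setminus X$ and $K'\to K''$ always imply $K''\in Z$, then $K\circ X\subseteq Z$.

The fifth is the analogue of the first postulate of Darwiche and Pearl [8]: pursuing a weaker goal first makes no difference to the possible results.

$(\circ5)$ If $X\subseteq Y$, then $K\circ X=\bigcup_{K'\in K\circ Y}K'\circ X$.

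Under $(\circ1)$ and $(\circ3)$, the relation $\to$ is the adjacency relation of a graph, which we denote by $G_\circ$.

**Proposition 14.** *If $\circ$ satisfies $(\circ1)$–$(\circ4)$, then $G_\circ$ is connected. An operator satisfies $(\circ1)$–$(\circ5)$ iff it is the walk operator of a connected graph, and that graph is then $G_\circ$.*

*Proof.* Assume $(\circ1)$–$(\circ4)$ and put $G=G_\circ$. Let $Z$ be the set of endpoints of walks from $K$ in which no term before the last lies in $X$. By $(\circ4)$ and $(\circ1)$, we have $\emptyset\ne K\circ X\subseteq Z\cap X$. Singleton goals show that $G$ is connected, and in general we get $K\circ X\subseteq K\circ_GX$.

Assume $(\circ5)$ as well. We prove the reverse inclusion by induction on the length of a witnessing walk without pauses. Length zero is covered by $(\circ2)$. Otherwise $K\notin X$, and the next term $K_1$ satisfies $K\to K_1$. Postulate $(\circ5)$ with $Y=\Omega\setminus\{K\}$ gives $K_1\circ X\subseteq K\circ X$, and the inductive hypothesis applies to $K_1$.

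Conversely, for a walk operator the relation $\to$ is adjacency, and $(\circ1)$–$(\circ4)$ are immediate. For $(\circ5)$, split a witnessing walk at its first visit to $Y$ to get one inclusion, and concatenate two witnessing walks to get the other. ∎

**Theorem 15.** *Every realisable operator satisfies $(\circ1)$–$(\circ4)$ and has $\Pi(G_\circ)$ finite. An operator satisfying $(\circ5)$ is realised by some frame, possibly with protected pairs, iff it satisfies $(\circ1)$–$(\circ4)$ and $\Pi(G_\circ)$ is finite.*

*Proof.* Suppose that a frame realises $\circ$. Postulate $(\circ1)$ holds because $B$ has range $\Omega$ and there are finitely many states. Postulate $(\circ2)$ holds because $S\in[S,S']$.

If adjacent states have different belief sets $K,K'$, then $K\to K'$, since their interval contains no other state. Conversely, let $K\to K'$ and $B(S)=K$. By Proposition 4, some walk from $S$ has belief sets $K,\dots,K,K'$. Its last two states are adjacent, so $K'\to K$.

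This proves $(\circ3)$ and shows that $B$ is a graph map into $G_\circ$. Postulate $(\circ4)$ then follows from Proposition 4. The walks with belief sets $K,\dots,K,K'$ verify the hypothesis of Lemma 8, so $\Pi(G_\circ)$ is finite.

The remaining implication follows from Proposition 14 and Theorem 13. ∎

For Levi operators we obtain an exact criterion without protected pairs.

**Theorem 16.** *Let $\Omega$ be closed under nonempty intersections, with $G_\Omega$ connected. The Levi operator of $\Omega$ is realised by a free frame iff the order complex of $\Omega$ has finite fundamental group.*

*Proof.* By Proposition 7, $G_\Omega$ is triangular and the group in question is $\Pi(G_\Omega)$. Necessity follows from Theorem 15, and sufficiency from Theorem 13. ∎

### 5.2 Preference contraction

Arbitrary goals are not needed to detect the group. Contraction of one literal, the first canonical case of [12], already suffices.

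Let $H$ be a finite connected graph with at least two vertices, and regard its vertices as atoms. Let $\Omega_H$ be the family of its nonempty cliques. Define a contraction table by
$$K\ominus_Hp=\begin{cases}\{K\}&\text{if }p\notin K,\\[2pt] \{K'\in\Omega_H: p\notin K'\text{ and }K'\cup\{p\}\in\Omega_H\}&\text{if }p\in K.\end{cases}$$
Thus, when $p$ is withdrawn, the possible results are the belief sets that omit $p$ and are compatible with it.

**Theorem 17.** *If $H$ is triangular, the following are equivalent:*

1. *some free frame realises $\ominus_H$;*
2. *some frame realises $\ominus_H$;*
3. *$\Pi(H)$ is finite.*

*Proof.* Clearly (1) implies (2).

Assume (2), and choose an atom $h(S)\in B(S)$ for each state $S$. Let $S,S'$ be adjacent and put $p=h(S)$. Either $p\in B(S')$, or $S'$ is a minimal change of $S$ that withdraws $p$. In both cases $B(S')\cup\{p\}$ is a clique. So $h$ is a graph map into $H$.

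Let $p'$ be a neighbour of $p=h(S)$. Then $\{p'\}\in B(S)\ominus_Hp$. By Proposition 4, some walk from $S$ keeps $p$ provable until its last state, whose belief set is $\{p'\}$. The image of this walk under $h$ runs from $p$ to $p'$ through vertices equal or adjacent to $p$. It is therefore homotopic to the edge $pp'$, across triangles containing $p$. Lemma 8 gives (3).

Assume (3). The family $\Omega_H$ is closed under nonempty intersections. Its order complex is the barycentric subdivision of the clique complex of $H$. It is therefore connected and, since $H$ is triangular, has fundamental group $\Pi(H)$. By Theorem 16, a free frame realises the Levi operator of $\Omega_H$.

It remains to check that this operator contracts according to $\ominus_H$. The case $p\notin K$ is immediate, so let $p\in K$. A walk of comparable cliques that loses $p$ at its last step ends in a subset of a clique containing $p$. Conversely, if $K'\in K\ominus_Hp$, then $K,\{p\},K'\cup\{p\},K'$ is such a walk. This proves (1). ∎

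In Example 1, the lake corresponds to a 5-cycle, whose group is $\mathbb Z$. The river corresponds to a path, whose group is trivial.

### 5.3 Undecidability

We use the theorem of Adian and Rabin [1, 17] in the following form: no algorithm decides whether the group given by a finite presentation is finite.

**Theorem 18.** *It is undecidable whether a given finite contraction table is realised by a free frame. It is also undecidable whether a given finite operator satisfying $(\circ1)$–$(\circ5)$ is realised by a free frame. Both statements remain true if protected pairs are allowed.*

*Proof.* From a finite presentation, compute a finite connected simplicial complex $\Delta$, with at least two vertices, whose fundamental group is the presented group. This is done by triangulating the presentation complex. Let $H$ be the comparability graph of the nonempty faces of $\Delta$. Their order complex is the barycentric subdivision of $\Delta$. By Proposition 7, $H$ is triangular and $\Pi(H)$ is the presented group.

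By Theorem 17, the table $\ominus_H$ is realisable iff this group is finite, whether or not protected pairs are allowed. By Theorems 15 and 16, the same holds for the Levi operator of the family of faces of $\Delta$, which satisfies $(\circ1)$–$(\circ5)$. The table and the operator are both computable from the presentation. ∎

Call a list of postulates *effective* if it is recursively enumerable and an algorithm decides, given a postulate of the list and a finite table, whether the table satisfies the postulate. This covers every recursively enumerable set of first-order or higher-order sentences about the table, with iterations of any length.

**Corollary 19.** *With or without protected pairs, the following hold.*

1. *No effective list of postulates is satisfied by exactly the realisable finite contraction tables.*
2. *No computable function of the size of a realisable table bounds the size of the smallest frame realising it.*

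*The same holds for operators.*

*Proof.* Whether a given frame realises a given table is decidable, by inspecting its finitely many states. Given a list as in (1), we could search in parallel for a realising frame and for a violated postulate. Exactly one search would succeed, contradicting Theorem 18.

Given a bound as in (2), we could inspect all frames within the bound. There are finitely many up to renaming of auxiliary atoms and rules, so this again contradicts Theorem 18. The arguments for operators are identical. ∎

### 5.4 Counting changed preferences

One criterion suggested in [12] is to minimise the number of changed pairs. The obstruction applies to that criterion too.

**Proposition 20.** *Suppose that a frame realises an operator $\circ$ when minimal changes are instead defined by minimising $|S\triangle S'|$. Then there is a connected graph $G$ on $\Omega$, with $\Pi(G)$ finite, such that $K\circ X$ consists of the members of $X$ nearest to $K$ in $G$.*

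*Proof.* Join two different belief sets when they occur at adjacent states. Then $G$ is connected and $B$ is a graph map. Call a state *exposed* if it has a neighbour with a different belief set.

For an exposed state $S$ with $B(S)=K$, the set $K\circ(\Omega\setminus\{K\})$ consists of the belief sets other than $K$ that occur at neighbours of $S$. This set does not depend on $S$. Hence, for every neighbour $K'$ of $K$, the state $S$ has a neighbour with belief set $K'$, and that neighbour is also exposed.

Every state is joined to an exposed one by a walk with constant belief set. Lemma 8 therefore shows that $\Pi(G)$ is finite.

From an exposed state with belief set $K$, walks of $G$ lift edge by edge. So $K'$ can be reached by changing at most $d_G(K,K')$ pairs, and by Proposition 4 no fewer suffice. ∎

For example, consider nearest-point selection among five belief sets arranged in a cycle. It is defined by a metric, and so by total preorders of the kind used in AGM revision. Its group is $\mathbb Z$, so it is realisable under neither criterion.

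## 6 Related Work

The model of change, the proposal to protect pairs and the question about postulates all come from Governatori et al. [12]. Their complexity result starts from a given theory and asks whether a literal can be revised. We start from a prescribed behaviour and ask whether any theory exhibits it. Billington et al. [6] had earlier adapted the AGM postulates to revisions of defeasible theories that add rules.

The closest results concern characterisability. Lehmann, Magidor and Schlechta [15] characterise distance-based revision using a loop condition of unbounded length. Ben-Naim [5], extending work of Schlechta, excludes finite characterisations of a certain normal form for families of distance operators. Turán and Yaggie [21] give a formal definition of a postulate and use monadic second-order logic to exhibit classes that no finite set of postulates characterises. In these examples, membership of a finite operator in the class is still decidable. Theorem 18 shows that for preference change it is not, so even an infinite effective scheme cannot suffice.

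Realisability has been studied for sets of extensions in abstract argumentation by Dunne et al. [9]. Sauerwald and Thimm [18] determine which epistemic spaces admit AGM operators. Our problem differs in that the whole operator is prescribed and the mechanism of change is fixed.

The topological ideas have a long history. The connection between open maps and subgroups of finite index goes back to Smale [19]. Walsh [22] proves that a map from a compact connected piecewise linear manifold of dimension at least three to a compact connected absolute neighbourhood retract is homotopic to an open surjection iff the image of the fundamental group has finite index. Lemmas 8 and 9 are discrete relatives of these results. Groups obtained by filling short cycles of a graph are also used to prove undecidability results in continuous combinatorics [11] and symbolic dynamics [7]. The additional ingredients here are Lemmas 11 and 12, which turn a walk into a single minimal change and implement it without protecting any preference.

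## 7 Conclusions and further work

We have studied which operators arise from inclusion-minimal changes of a superiority relation. With protected pairs and under $(\circ5)$, they are described by four elementary postulates and the finiteness of a group. This last condition cannot be replaced by effective postulates. The impossibility holds already for contraction of single literals, in the unprotected setting of [12].

Several questions remain. We have not characterised the realisable operators that fail $(\circ5)$, nor all those realised by free frames. For the cardinality criterion we have proved only a necessary condition, and we do not know whether realisability is decidable.

Finally, our obstruction uses the requirement that an operator be reproduced from every superiority relation. One could require this only of the relations reachable by revisions from a designated initial one. Our results do not settle whether that weaker notion has an effective characterisation.
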